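# A Short Existence Proof for the Generalized Vector Equilibrium Problem on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the existence theorem of Batista, Bento and Ferreira for coercive, quasiconvex-like generalized vector equilibrium problems on Hadamard manifolds, after a necessary correction of its continuity hypothesis. The proof applies Brouwer's theorem to one explicit map of a ball and needs no Knaster–Kuratowski–Mazurkiewicz lemma. For a constant ordering cone, we obtain the theorem exactly as published. For variable cones, we show that the published statement is false, and we prove its conclusion under the closedness condition on which the original argument relies.

**Keywords** Vector equilibrium problem · Brouwer's theorem · Hadamard manifold

**AMS subject classification** 90C33 · 47H10 · 49J40

## 1 Introduction

The generalized vector equilibrium problem (GVEP) is a common framework for scalar equilibrium problems, vector optimization and variational inequalities. In linear spaces, Ansari and Yao [1] obtained solutions from a fixed point theorem of Fan–Browder type. Batista, Bento and Ferreira [2, Theorem 3.1] stated a counterpart on Hadamard manifolds: under a diagonal condition, upper semicontinuity, a quasiconvexity condition and coercivity, the solution set is nonempty and compact.

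Their proof rests on the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma for Hadamard manifolds of Colao et al. [3]. To establish such a lemma, one maps a Euclidean simplex into the space by iterated geodesic segments, proves that the map is continuous and compatible with the faces, and pulls the problem back to the classical KKM lemma. Kumam and Chaipunya [4, Sects. 3 and 4] carry this out for scalar problems in Hadamard spaces. Another route is Browder's [5], in which a continuous selection is built from a partition of unity and Brouwer's theorem is applied to it. Horvath [6] extended that method to convexities defined by contractible sets, and Browder-type theorems on Hadamard manifolds appear in [7, 8].

We keep Browder's strategy and the iterated geodesic segments of [3, 4, 7], but dispense with the simplex and the partition of unity. Starting from the point supplied by coercivity, we move toward finitely many other points in turn, each time by a fraction given by a cutoff function. The resulting map is continuous by composition, and a fixed point of it settles the problem. Patching by successive cutoffs is a familiar device in topology. Our contribution is to use it here in place of the intermediate KKM or selection theorem.

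One correction is unavoidable. In [2], the ordering cone may depend arbitrarily on the point, and in this generality the theorem is false (Example 3.1). The original proof uses upper semicontinuity only to assert that certain sets are closed, so we take their closedness as the hypothesis. It follows from the published assumptions when the cone is constant. It also follows when the bifunction has compact values and the interiors of the cones form an open graph. The other hypotheses and the conclusion are unchanged.

Section 2 lists the standard facts that we need. Section 3 contains the counterexamples, the theorem and its proof, and Sect. 4 concludes.

## 2 Notation and Basic Definitions

Throughout, $M$ is a finite-dimensional Hadamard manifold with distance $d$. For $p,q\in M$, let
$$\gamma(p,q,t):=\exp_p\big(t\exp_p^{-1}q\big),\qquad t\in[0,1],$$
be the unique geodesic segment from $p$ to $q$. A set is *convex* iff it contains the segment between any two of its points.

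We use three textbook facts; see [9, Chap. 7] and [10, Proposition II.1.4]. The map $\gamma:M\times M\times[0,1]\to M$ is continuous. Closed balls of $M$ are convex. Each closed ball is homeomorphic to a closed Euclidean ball, through the exponential map at its center.

*Brouwer's theorem* [11] states that every continuous map of a closed Euclidean ball into itself has a fixed point. By the third fact, it applies to closed balls of $M$.

Let $\mathbb Y$ be a real topological vector space and $\Omega\subseteq M$. A mapping $T:\Omega\rightrightarrows\mathbb Y$ is *upper semicontinuous* iff $\{x\in\Omega: T(x)\subseteq V\}$ is open in $\Omega$ for every open $V\subseteq\mathbb Y$. For a convex cone $K\subseteq\mathbb Y$, we have
$$\operatorname{int}K+K\subseteq\operatorname{int}K,\tag{1}$$
because the left-hand side is an open subset of $K$.

## 3 The Generalized Vector Equilibrium Problem

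Fix a nonempty, closed and convex set $\Omega\subseteq M$. For each $x\in\Omega$, let $C(x)\subseteq\mathbb Y$ be a closed convex cone with nonempty interior. Given $F:\Omega\times\Omega\rightrightarrows\mathbb Y$, the GVEP is
$$\text{find }x^*\in\Omega:\qquad F(x^*,y)\not\subseteq-\operatorname{int}C(x^*)\quad\forall\,y\in\Omega.\tag{2}$$
For $x,y\in\Omega$, put, as in [2],
$$P(x):=\{y\in\Omega: F(x,y)\subseteq-\operatorname{int}C(x)\},\qquad G(y):=\{x\in\Omega: y\notin P(x)\}.$$
The solution set of (2) is then $S^*=\bigcap_{y\in\Omega}G(y)$. The hypotheses of [2, Theorem 3.1] are the following.

**h1.** $F(x,x)\not\subseteq-\operatorname{int}C(x)$, that is, $x\notin P(x)$, for all $x\in\Omega$.

**h2.** $F(\cdot,y)$ is upper semicontinuous for all $y\in\Omega$.

**h3.** $F$ is *$C(x)$-quasiconvex-like*: for all $x,p,q\in\Omega$ and $t\in[0,1]$, the set $F(x,\gamma(p,q,t))$ is contained in $F(x,p)-C(x)$ or in $F(x,q)-C(x)$.

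**h4.** There are a compact set $D\subseteq\Omega$ and a point $y_0\in\Omega$ such that $y_0\in P(x)$ for all $x\in\Omega\setminus D$.

These hypotheses alone do not guarantee a solution.

**Example 3.1** Let $M=\mathbb Y=\mathbb R$, $\Omega=D=[0,1]$ and
$$F(x,y)=\{y-x\},\qquad C(0)=-\mathbb R_+,\qquad C(x)=\mathbb R_+\quad(x>0).$$
Conditions **h1** and **h2** are clear, and **h4** is vacuous. On any segment, $y\mapsto y-x$ stays between its values at the endpoints, which gives **h3** for either cone. However, $F(0,1)=\{1\}\subseteq-\operatorname{int}C(0)$, and $F(x,0)=\{-x\}\subseteq-\operatorname{int}C(x)$ for $x>0$. Hence $S^*=\varnothing$.

In [2], condition **h2** is used once, in Lemma 3.1(ii), to deduce the following property.

**h2′.** $G(y)$ is closed for all $y\in\Omega$.

That deduction treats $-\operatorname{int}C(x)$ as an open set independent of $x$. It fails in Example 3.1, where $G(1)=(0,1]$. The next theorem covers every case in which the deduced property is true.

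**Theorem 3.1** *If* **h1**, **h2′**, **h3** *and* **h4** *hold, then $S^*$ is nonempty and compact. In particular, this conclusion holds under* **h1**–**h4** *in each of the following cases:*

(a) *$C$ is constant;*

(b) *$F$ has compact values, and $O:=\{(x,z)\in\Omega\times\mathbb Y: z\in-\operatorname{int}C(x)\}$ is open in $\Omega\times\mathbb Y$.*

**Remark 3.1** Case (a) includes the scalar equilibrium and vector optimization problems discussed in [2]. Conditions of type (b) are customary in the linear theory; cf. [1]. Example 3.1 shows that the openness of $O$ cannot be omitted from (b). The next example shows the same for the compactness of the values.

**Example 3.2** Let $M=\mathbb R$, $\Omega=D=[0,1]$, $\mathbb Y=\mathbb R^2$ and $C(x)=\{(u,v):v\ge xu\}$, so that $O=\{(x,u,v):v<xu\}$ is open. Put
$$F(x,0)=\{(0,-x)\},\qquad F(x,y)=\mathbb R\times\{-1\}\quad(y>0).$$
Condition **h1** is witnessed by $(0,0)$ when $x=0$, and by $(-1/x,-1)$ when $x>0$. Conditions **h2** and **h4** are clear. Every value of $F(x,\cdot)$ on a segment is also taken at an endpoint, which gives **h3**. Yet $1\in P(0)$, and $0\in P(x)$ for $x>0$, so $S^*=\varnothing$.

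The following lemma reduces cases (a) and (b) to the first assertion of the theorem. It plays no other role.

**Lemma 3.1** *In cases* (a) *and* (b), **h2** *implies* **h2′**.

*Proof* Let $x_0\in\Omega\setminus G(y)$, so that $F(x_0,y)\subseteq-\operatorname{int}C(x_0)$. There are a neighborhood $U$ of $x_0$ in $\Omega$ and an open set $V\supseteq F(x_0,y)$ with $U\times V\subseteq O$. In case (a), take $U=\Omega$ and $V=-\operatorname{int}C(x_0)$. In case (b), apply the tube lemma to the compact set $\{x_0\}\times F(x_0,y)\subseteq O$. By **h2**, the set $\{x\in U:F(x,y)\subseteq V\}$ is a neighborhood of $x_0$ in $\Omega$, and it misses $G(y)$. Thus $G(y)$ is closed in $\Omega$, and hence in $M$. □

*Proof of Theorem 3.1* By **h2′** and **h4**, $S^*$ is a closed subset of $D$, so it is compact. Each $P(x)$ is convex by **h3** and (1), and each $G(y)$ contains $y$ by **h1**.

Suppose that $S^*=\varnothing$. By **h2′**, every point of $D$ has positive distance from some $G(y)$. Hence the open sets $\{x\in M: k\,d(x,G(y))>1\}$, with $y\in\Omega$ and $k\in\mathbb N$, cover $D$. Choose a finite subcover, indexed by $(y_1,k_1),\dots,(y_m,k_m)$. With $y_0$ from **h4**, define, for $x\in M$ and $i=1,\dots,m$,
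$$t_i(x):=\min\{1,\;k_i\,d(x,G(y_i))\},\qquad f_0(x):=y_0,\qquad f_i(x):=\gamma\big(f_{i-1}(x),\,y_i,\,t_i(x)\big).\tag{3}$$
Let $B$ be a closed ball containing $y_0,\dots,y_m$. The maps $f_i$ are continuous and take values in the convex set $B\cap\Omega$. Brouwer's theorem on $B$ therefore gives a point $x=f_m(x)\in\Omega$.

For this $x$, note that $t_i(x)>0$ implies $x\notin G(y_i)$, and so $y_i\in P(x)$. We follow the sequence $f_0(x),\dots,f_m(x)$.

- *It enters $P(x)$.* If $x\notin D$, then $f_0(x)=y_0\in P(x)$ by **h4**. If $x\in D$, then $t_j(x)=1$ for some $j$, and $f_j(x)=y_j\in P(x)$.
- *It never leaves $P(x)$.* Let $f_{i-1}(x)\in P(x)$. If $t_i(x)=0$, then $f_i(x)=f_{i-1}(x)$. Otherwise $y_i\in P(x)$, and $f_i(x)\in P(x)$ by convexity.

Thus $x=f_m(x)\in P(x)$, which contradicts **h1**. Cases (a) and (b) follow from Lemma 3.1. □

**Remark 3.2** The saving over the earlier constructions lies in (3). A geodesic convex combination with weights $\alpha_0,\dots,\alpha_m$ uses the same recursion with the parameters $\alpha_i/(\alpha_0+\dots+\alpha_i)$; see [7] and [12, Definition 2.1]. These quotients are undefined on some faces of the simplex, so the definition and continuity of the combination need a separate argument there. The cutoffs $t_i$ are continuous everywhere. The requirement that the weights sum to one is replaced by the requirement that some $t_i$ equal one on $D$, and this comes directly from the covering. Moreover, (3) is defined on all of $M$, so no projection onto $\Omega$ and no fixed point theorem for general convex subsets of $M$ is needed.

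**Remark 3.3** Brouwer's theorem, the only existence result that we cite, is itself a special case of Theorem 3.1. Let $g$ be a continuous self-map of a closed Euclidean ball $\Omega=D$, and take $C\equiv\mathbb R_+$ and $F(x,y)=\{\langle x-g(x),y-x\rangle\}$. Testing a solution $x^*$ against $y=g(x^*)$ gives $g(x^*)=x^*$. Thus any proof of Theorem 3.1 also yields Brouwer's theorem.

**Remark 3.4** Under **h1**, **h3** and **h4** alone, with no continuity assumption on $F$ or $C$, the same proof shows that $\bigcap_{y\in\Omega}\overline{G(y)}$ is nonempty and compact. Indeed, this set is a closed subset of $D$. If it were empty, every point of $D$ would have positive distance from some $G(y)$, and the rest of the argument would apply unchanged. Passing to closures in this way is standard in KKM theory; see Tian [13].

## 4 Conclusions

With **h2** replaced by the closedness condition **h2′**, the existence theorem of [2] follows from a finite covering, the recursion (3) and Brouwer's theorem on a ball. No simplex map, convex hull or partition of unity is involved. The published hypotheses suffice for a constant cone, while Examples 3.1 and 3.2 show that variable cones require an additional assumption.
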